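# Mimicking individual counterfactual outcomes in structural nested failure time models: a square-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural nested failure time model transforms the observed event time, by one quantile–quantile map per clinic visit, into a variable distributed as the event time without treatment. Under local rank preservation the two are equal for every patient. We determine how far apart they can be when rank preservation holds only approximately. If there are $K+1$ visits and $R$ measures a patient's departure from a rank preserving model, then their root mean square distance is at most $(2+\sqrt{6eK})\|R\|_2$. No density bounds or Markov assumptions are needed, and the order $\sqrt K$ is attained in the usual accelerated failure time model. For all $1\le p\le q\le\infty$, the best constant that bounds the $L_p$-distance by $\|R\|_q$ has order $K^{\max(1/2,\,1/q,\,1-1/p)}$. Beyond the square-root threshold the two variables can be dependent in an arbitrary way.

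## 1 Introduction

This paper studies whether the mimicking variable of a structural nested failure time model (SNFTM) says anything about an individual patient. These models were introduced by Robins (1992) and Robins et al. (1992). They describe a time-varying treatment through *shift functions* $\gamma$, one for each clinic visit. Composing these functions turns the observed event time $T$ into a variable $T_0^\gamma$. Lok, Gill, van der Vaart and Robins (2004), henceforth LGVR, give a proof that $T_0^\gamma$ has the distribution of the event time $T^{\bar 0}$ under no treatment. As in their paper, we assume that there is no censoring.

It is tempting to read more into $T_0^\gamma$. Suppose that a patient took AZT intermittently, developed AIDS after six years, and has $T_0^\gamma$ equal to four years. One would like to conclude that AZT gained her two years. This is correct under *local rank preservation* (Robins (1998); see also Robins and Tsiatis (1991)), which says that the shift functions relate the counterfactual event times of each patient exactly. That assumption is widely regarded as implausible (Vansteelandt and Joffe (2014), Lok (2017)). One may still believe that it is nearly true. Is $T_0^\gamma$ then nearly $T^{\bar 0}$?

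Earlier work on SNFTMs treats the two extremes. With exact rank preservation the variables coincide. Without it they agree in distribution, as shown by LGVR and, in continuous time, by Lok (2017). That individual effects on survival are not identified in general was stressed by Robins and Greenland (1991). For a single treatment decision, Wu et al. (2025) estimate individual counterfactuals under rank preservation, while Heckman, Smith and Clements (1997) and Liang (2026) study departures from it. In that case our question is answered by the optimality of the quantile coupling (Cambanis, Simons and Stout (1976)). Applying this fact at every visit gives a bound that is linear in the number of visits. We know of no better bound in the literature, and of no lower bound.

In Section 3 we state the answer: in mean square, a violation of rank preservation is amplified by at most the square root of the number of visits. The errors made at different visits need not be independent or centred, and for some patients they may all have the same sign. The proof, in Section 4, uses only that the shift functions are monotone and are fixed before the next covariate is observed.

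In Section 5 we construct three randomized trials that show our bounds to be of the right order for every pair of moments. The first follows the accelerated failure time model of LGVR. In the third, treatment affects a vanishing fraction of the patients, and yet $T_0^\gamma$ ranks almost all patients in the reverse of their true order.

In Section 6 we consider violations bounded by $\varepsilon$ and show that there is a threshold. If $K\varepsilon^2\to0$, then $T_0^\gamma$ recovers $T^{\bar0}$. If $K\varepsilon^2\to\infty$, then their joint distribution can approach any copula.

## 2 Formalization of the problem

We use the setting of LGVR. Visits take place at times $0=\tau_0<\dots<\tau_K$, where $K\ge1$, and we put $\tau_{K+1}=\infty$. At $\tau_k$ a covariate $L_k$ is measured and a dose $A_k$ is chosen. Both take countably many values, and both are empty if $T\le\tau_k$. Overlines denote initial segments. We write $\mathcal F_k=\sigma(\bar L_k,\bar A_k)$, so that $\{T>\tau_k\}\in\mathcal F_k$. A *history* is a pair $(\bar l_k,\bar a_k)$ with $P(\bar L_k=\bar l_k,\bar A_k=\bar a_k,T>\tau_k)>0$.

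A treatment regime $g$ prescribes a dose $g_k(\bar l_k)$ at each visit, and $T^g$ is the event time under this regime. The regime $(\bar a_k,\bar0)$ gives the doses $a_0,\dots,a_k$ and then the baseline dose $0$. Let $s_{\bar l_k,g}$ be the survival function of $T^g$ given $\bar L_k=\bar l_k$, $\bar A_{k-1}=\bar g(\bar l_{k-1})$ and $T>\tau_k$. By a *study* we mean a model for these variables that satisfies the following assumptions of LGVR.

**Assumption 2.1** (standing assumptions).

(a) *Consistency.* If $T>\tau_k$ and $\bar A_k=\bar g(\bar L_k)$, then for $t\in(\tau_k,\tau_{k+1}]$ we have $T^g>t$ if and only if $T>t$.

(b) *No unmeasured confounding.* $A_k$ and $T^g$ are independent given $\bar L_k=\bar l_k$ and $\bar A_{k-1}=\bar g(\bar l_{k-1})$.

(c) *Admissible baseline.* Given any possible value of $(\bar L_k,\bar A_{k-1})$ and $T>\tau_k$, the dose $A_k=0$ has positive probability.

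(d) For every history, $s_{\bar l_k,(\bar a_k,\bar0)}$ is continuous and strictly decreasing on $[\tau_k,\infty)$.

The survival functions in (d) are identified by the G-computation formula (LGVR, Theorem 3.2). That theorem is stated for evaluable regimes, but its backward induction only requires the doses prescribed from visit $k$ on to have positive probability, and (c) guarantees this. The shift functions are
$$\gamma_{\bar l_k,\bar a_k}=s^{-1}_{\bar l_k,(\bar a_{k-1},\bar0)}\circ s_{\bar l_k,(\bar a_k,\bar0)} .$$
They are increasing bijections of $[\tau_k,\infty)$, which we extend to $\mathbb R$ by the identity. Let $\gamma_k=\gamma_{\bar L_k,\bar A_k}$ if $T>\tau_k$, and let $\gamma_k$ be the identity otherwise. Put
$$\gamma_{j:k}=\gamma_j\circ\dots\circ\gamma_k,\qquad T_k^\gamma=\gamma_{k:K}(T),$$
where an empty composition is the identity.

Let $T^{(k)}$ be the event time had the actual treatment been stopped at visit $k$. Thus $T^{(k)}=T^{(\bar A_{k-1},\bar0)}$ if $T>\tau_k$, and $T^{(k)}=T$ otherwise. In particular $T^{(0)}=T^{\bar0}$ and $T^{(K+1)}=T$. Theorem B.1 of LGVR says that $T_k^\gamma$ has survival function $s_{\bar l_k,(\bar a_{k-1},\bar0)}$ given the history $(\bar l_k,\bar a_k)$. Together with (b), this gives the following.

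**Theorem 2.2** (mimicking in distribution, LGVR). *For $k=0,\dots,K$ the variables $T_k^\gamma$ and $T^{(k)}$ have the same conditional distribution given $\mathcal F_k$.*

Next we quantify the departure from rank preservation.

**Definition 2.3** (residuals). A *working model* $\beta$ assigns to every history an increasing bijection $\beta_{\bar l_k,\bar a_k}$ of $[\tau_k,\infty)$. With the same conventions as for $\gamma$, its *residuals* and their *range* are
$$Y_k=\beta_{0:k-1}\bigl(T^{(k)}\bigr)\quad(k=0,\dots,K+1),\qquad R=\max_kY_k-\min_kY_k .$$

The residual $Y_k$ is the untreated event time that the working model would impute if treatment had been stopped at visit $k$. We have $Y_0=T^{\bar0}$ and $Y_{K+1}=T_0^\beta$. Moreover, $R=0$ exactly when $T^{(k)}=\beta_k(T^{(k+1)})$ for all $k$, which is local rank preservation. A small $R$ is therefore compatible with large treatment effects. If $\beta$ is the identity, then $R$ is the largest effect of the stopping date on the patient's event time.

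We shall repeatedly use a classical fact. Call $X$ and $W$ *quantile coupled* if they are nondecreasing functions of one random variable. For $1<p<\infty$,
$$E(X-W)_+^p=p(p-1)\iint_{b<a}(a-b)^{p-2}\,P(W\le b,\,X>a)\,da\,db. \tag{1}$$
The probability in (1) is at least $\bigl(P(W\le b)-P(X\le a)\bigr)_+$, with equality for the quantile coupling. Consequently this coupling minimizes $\|X-W\|_p$ among all couplings with the given marginals. The same holds for $p=1$ and $p=\infty$ (Cambanis et al. (1976)).

To obtain the linear bound mentioned in the introduction, put $X_k=\beta_{0:k-1}(T_k^\gamma)$. Given $\mathcal F_k$, the variables $X_k$ and $X_{k+1}$ are quantile coupled, and by Theorem 2.2 they have the distributions of $Y_k$ and $Y_{k+1}$. Since $X_0=T_0^\gamma$ and $X_{K+1}=Y_{K+1}$, for $1\le p\le\infty$,
$$\|T_0^\gamma-T^{\bar0}\|_p\le\sum_{k=0}^K\|Y_{k+1}-Y_k\|_p+\|Y_{K+1}-Y_0\|_p\le(K+2)\|R\|_p. \tag{2}$$

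## 3 Mimicking individual outcomes

**Theorem 3.1** (square-root law). *In every study and for every working model,*
$$\|T_0^\gamma-T^{\bar0}\|_2\le\bigl(2+\sqrt{6eK}\bigr)\|R\|_2 .$$
*More generally, let $h:\mathbb R\to\mathbb R$ be continuous and nondecreasing, and let $R_h$ be the range of $h(Y_0),\dots,h(Y_{K+1})$. Then*
$$\|h(T_0^\gamma)-h(T_0^\beta)\|_2\le\bigl(1+\sqrt{6eK}\bigr)\|R_h\|_2,\qquad
\|h(T_0^\gamma)-h(T^{\bar0})\|_2\le\bigl(2+\sqrt{6eK}\bigr)\|R_h\|_2 .$$

The constant does not depend on the covariates, the hazards, the treatment probabilities or the spacing of the visits. The working model need not be known, since $T_0^\gamma$ does not involve it. The function $h$ allows the error to be measured on another scale, for instance in percentiles of untreated survival.

To describe the other moments, let $C_{p,q}(K)$ be the smallest constant such that
$$\|T_0^\gamma-T^{\bar0}\|_p\le C_{p,q}(K)\,\|R\|_q$$
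for all studies with $K+1$ visits and all working models.

**Theorem 3.2** (exact order for all moments). *For $1\le p\le q\le\infty$, as $K\to\infty$,*
$$C_{p,q}(K)\asymp K^{\max(1/2,\;1/q,\;1-1/p)},$$
*with constants that depend only on $p$ and $q$. The lower bound holds already for trials with binary covariates in which the doses are assigned by fair coins, with $\beta$ the identity and with $R$ replaced by $\sup_{g,g'}|T^g-T^{g'}|$.*

Thus the square-root law holds exactly when $p\le2\le q$. Even if the range is bounded, the error need not have the Gaussian tail of a random walk.

The range $R$ involves the joint distribution of counterfactual variables. The method also yields a statement that involves only the distribution of the data. Theorem 4.2 of LGVR implies that $T_0^\gamma=T$ if all evaluable regimes have the same survival curve. The following theorem is a quantitative counterpart.

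**Theorem 3.3** (near the G-null hypothesis). *Suppose that, for every history, each quantile of $s_{\bar l_k,(\bar a_{k-1},\bar0)}$ is within $\varepsilon$ of the corresponding quantile of $T$ given that history. Then*
$$\|T_0^\gamma-T\|_2\le\bigl(1+2\sqrt{6eK}\bigr)\varepsilon .$$
*The order $\sqrt K$ cannot be improved.*

The upper bounds are proved in Section 4 and Appendix A, and the lower bounds in Section 5.

## 4 An inequality for conditional quantiles

In this section $\mathcal F_0\subset\dots\subset\mathcal F_K$ are arbitrary $\sigma$-fields generated by countable partitions. A random function is $\mathcal F_k$-measurable if it is the same function throughout each atom of $\mathcal F_k$. We write $\preceq$ for stochastic order.

Let $\xi$ and $U\le V$ be real random variables. Take one uniform variable, independent of everything else. Let $\xi_k$, $U_k$ and $V_k$ be the conditional quantile functions of $\xi$, $U$ and $V$ given $\mathcal F_k$, evaluated at this variable. This operation commutes with $\mathcal F_k$-measurable continuous nondecreasing functions.

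**Theorem 4.1** (conditional quantile inequality). *Let $\Phi_{-1}=h,\Phi_0,\dots,\Phi_{K-1}$ be continuous nondecreasing functions on $\mathbb R$, with $h$ nonrandom and $\Phi_k$ being $\mathcal F_k$-measurable. Suppose that*
$$\Phi_{k-1}(U)\preceq\xi\preceq\Phi_{k-1}(V)\quad\text{given }\mathcal F_k,\qquad k=0,\dots,K. \tag{3}$$
*Then both $E(\xi_K-h(V_K))_+^2$ and $E(h(U_K)-\xi_K)_+^2$ are at most $3eK\,E(h(V)-h(U))^2$.*

New information can increase the error quickly where $\Phi_k$ is steep, and the slope of $\Phi_k$ is not bounded. We therefore measure the error on a scale that starts as $h$ and is flattened at each step where $\Phi_k$ is steep. The increase in the error is then paid for by a decrease in the length of $[U,V]$ on that scale. The flattening is done by a running maximum, as in the reflection map of Skorokhod (1961).

**Lemma 4.2** (flattening). *Let $f$ and $\Phi$ be continuous and nondecreasing on $\mathbb R$, let $\delta>0$, and define*
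$$\Psi=\max(\Phi,f),\qquad f^*(y)=\sup_{x\le y}\bigl\{(1+\delta)f(x)-\delta\Psi(x)\bigr\},\qquad\chi=(1+\delta)f-f^* .$$

(i) *The functions $f^*$ and $\chi$ are continuous and nondecreasing. Furthermore $f^*\le f$, $\chi\le\delta\Psi$ and $\max(\Phi,f^*)=\Psi$.*

(ii) *If $f^*(y)<f^*(v)$, then $\delta\Phi(y)\le\chi(v)$.*

**Proof.** Put $w=(1+\delta)f-\delta\Psi$. Since $w\le f$ and $f$ is nondecreasing, $w\le f^*\le f$. The first of these inequalities says that $\chi\le\delta\Psi$. Where $\Phi\le f$ we have $w=f=f^*$, and hence $\max(\Phi,f^*)=\Psi$ everywhere. For $u<v$,
$$0\le f^*(v)-f^*(u)\le\max_{u\le x\le v}\bigl(w(x)-w(u)\bigr)\le(1+\delta)\bigl(f(v)-f(u)\bigr),$$
which completes the proof of (i).

If $f^*(y)<f^*(v)$, then $f^*(v)=w(x)$ for some $x\in[y,v]$. At this point $f^*(x)=w(x)$, so that $\delta\Phi(y)\le\delta\Psi(x)=\chi(x)\le\chi(v)$. $\Box$

**Proof of Theorem 4.1.** Fix $\delta>0$ and let $f_0=h$. For $k<K$ apply Lemma 4.2 to $f_k$ and $\Phi_k$, and call the resulting functions $\Psi_k$, $f_{k+1}$ and $\chi_k$. They are $\mathcal F_k$-measurable. Define the nonnegative variables
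$$r_k=f_k(V)-f_k(U),\qquad d_k=\chi_k(V)-\chi_k(U),\qquad W_k=\bigl(\Phi_k(U)-f_{k+1}(U)\bigr)_+,$$
$$\zeta_k=\bigl(\xi_k-f_k(V_k)\bigr)_+,\qquad\zeta_k^*=\bigl(\xi_k-f_{k+1}(V_k)\bigr)_+ .$$
By the definition of $\chi_k$,
$$r_{k+1}+d_k=(1+\delta)r_k. \tag{4}$$
We carry out the first two steps for any $p\in[2,\infty)$, for later use in Appendix A.

*Step 1: changing the scale.* Averaging (3) for $k+1$ over an atom of $\mathcal F_k$ shows that $\Phi_k(U_k)\le\xi_k$. Also $f_k(U_k)\le f_k(V_k)$. Hence $\Psi_k(U_k)-f_k(V_k)\le\zeta_k$. Since $\chi_k\le\delta\Psi_k$,
$$f_k(V_k)-f_{k+1}(V_k)=\chi_k(V_k)-\delta f_k(V_k)\le\chi_k(V_k)-\chi_k(U_k)+\delta\zeta_k .$$
The optimality of the quantile coupling on each atom gives $\|\chi_k(V_k)-\chi_k(U_k)\|_p\le\|d_k\|_p$. Therefore
$$\|\zeta_k^*\|_p\le(1+\delta)\|\zeta_k\|_p+\|d_k\|_p. \tag{5}$$

*Step 2: adding information.* We show that
$$E\zeta_{k+1}^p\le E(\zeta_k^*)^p+p(p-1)\,E\Bigl[\frac{r_{k+1}d_k}{\delta}\Bigl(W_k+\frac{d_k}{\delta}\Bigr)^{p-2}\Bigr]. \tag{6}$$
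For $j=k,k+1$ and $b<a$ put
$$M_j(a,b)=P\bigl(f_{k+1}(V)\le b\mid\mathcal F_j\bigr)-P(\xi\le a\mid\mathcal F_j).$$
By (1), the integral $p(p-1)\iint_{b<a}(a-b)^{p-2}E\,M_j(a,b)_+\,da\,db$ equals $E(\zeta_k^*)^p$ for $j=k$ and $E\zeta_{k+1}^p$ for $j=k+1$. Consider the random rectangle
$$Q=\bigl[\Psi_k(U),\,\Psi_k(U)+d_k/\delta\bigr)\times\bigl[f_{k+1}(U),\,f_{k+1}(V)\bigr).$$
Its area is $r_{k+1}d_k/\delta$. By Lemma 4.2(i) we have $\Psi_k(U)-f_{k+1}(U)=W_k$, so that $a-b\le W_k+d_k/\delta$ on $Q$. Thus (6) follows by integration from
$$E\bigl(M_{k+1}(a,b)_+\mid\mathcal F_k\bigr)\le M_k(a,b)_++P\bigl((a,b)\in Q\mid\mathcal F_k\bigr). \tag{7}$$

To prove (7), fix $b<a$ and an atom of $\mathcal F_k$. Suppose first that no $y$ satisfies both $f_{k+1}(y)\le b$ and $\Phi_k(y)>a$. Then $f_{k+1}(V)\le b$ implies $\Phi_k(V)\le a$. By (3) it follows that $M_{k+1}(a,b)\le0$ on the atom, and (7) holds.

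Suppose next that such a $y$ exists. By (3),
$$-M_{k+1}(a,b)\le P\bigl(\Phi_k(U)\le a,\ f_{k+1}(V)>b\mid\mathcal F_{k+1}\bigr).$$
We check that $(a,b)\in Q$ on the event on the right. First, $\Phi_k(U)\le a<\Phi_k(y)$ gives $U<y$, whence $f_{k+1}(U)\le b<f_{k+1}(V)$. Second, because $a>b$, we have $a\ge\max(\Phi_k(U),f_{k+1}(U))=\Psi_k(U)$. Third, $f_{k+1}(y)<f_{k+1}(V)$, so Lemma 4.2 gives
$$a<\Phi_k(y)\le\chi_k(V)/\delta\le\Psi_k(U)+d_k/\delta .$$
Hence the negative part of $M_{k+1}(a,b)$ is at most $P((a,b)\in Q\mid\mathcal F_{k+1})$. Since $E(M_{k+1}\mid\mathcal F_k)=M_k$, this proves (7).

*Step 3: combining the estimates.* Take $p=2$ and put $B_k=E\zeta_k^2+\delta^{-1}Er_k^2$. We use (5), (6) and the inequality $(x+y)^2\le(1+\delta)(x^2+y^2/\delta)$ to obtain
$$B_{k+1}\le(1+\delta)^3E\zeta_k^2+\frac{1+\delta}{\delta}\,E\bigl(d_k^2+2r_{k+1}d_k+r_{k+1}^2\bigr)=(1+\delta)^3B_k,$$
where the equality is (4). By (3) for $k=0$ we have $\zeta_0=0$. The choice $\delta=1/(3K)$ now gives
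$$E\zeta_K^2\le B_K\le3eK\,Er_0^2 .$$
As $f_K\le h$, we have $(\xi_K-h(V_K))_+\le\zeta_K$, and the first assertion follows.

The second assertion follows by applying the first to $-\xi$, the variables $-V\le-U$ and the functions $y\mapsto-\Phi_k(-y)$. $\Box$

**Proof of Theorem 3.1.** Take
$$\xi=h(T_0^\gamma),\qquad U=\min_kY_k,\qquad V=\max_kY_k,\qquad\Phi_k=h\circ\gamma_{0:k}\circ\beta_{0:k}^{-1}.$$
We have $\xi=h\circ\gamma_{0:k-1}(T_k^\gamma)$. By Theorem 2.2, given $\mathcal F_k$ this variable is distributed as $h\circ\gamma_{0:k-1}(T^{(k)})=\Phi_{k-1}(Y_k)$. Since $U\le Y_k\le V$, condition (3) holds.

Let $\tilde Y$ be obtained from $Y_{K+1}$ as $U_K$ is obtained from $U$. Because $\xi=\Phi_K(Y_{K+1})$, the pairs $(\xi,Y_{K+1})$ and $(\xi_K,\tilde Y)$ have the same distribution. Furthermore $U_K\le\tilde Y\le V_K$, so that
$$|\xi_K-h(\tilde Y)|\le\bigl(\xi_K-h(V_K)\bigr)_++\bigl(h(U_K)-\xi_K\bigr)_++\bigl(h(V_K)-h(U_K)\bigr). \tag{8}$$
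The first two terms are never both positive. By Theorem 4.1 their sum has norm at most $\sqrt{6eK}\,\|R_h\|_2$. The third term has norm at most $\|R_h\|_2$, by the optimality of the quantile coupling. As $Y_{K+1}=T_0^\beta$, this proves the bound for $h(T_0^\gamma)-h(T_0^\beta)$. The other bounds follow from $|h(T_0^\beta)-h(T^{\bar0})|\le R_h$. $\Box$

**Proof of Theorem 3.3.** Repeat the preceding proof with $h$ and $\beta$ the identity, $U=T-\varepsilon$ and $V=T+\varepsilon$. The hypothesis says that $U\preceq T_k^\gamma\preceq V$ given $\mathcal F_k$, which implies (3). The last term of (8) may now be replaced by $\varepsilon$. Sharpness is shown by Example 5.1. $\Box$

## 5 Sharpness

In all examples the doses are $0$ or $1$ and are assigned by $K+1$ fair coins, independent of all other variables that we introduce. Let $D$ be the number of coins that show $1$, and let $n_k$ be the number of doses given before visit $k$. Each patient has binary marker values $S_0,\dots,S_{K+1}$, and her covariate is $L_k=S_{n_k}$. Thus the marker changes only in response to a dose. Under a regime $g$ the same rules are applied to the doses prescribed by $g$. Assumptions 2.1(a)–(c) will hold by construction. The working model is the identity.

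**Example 5.1** (the exponent $1/2$). Let $\Delta=1/(K+1)$ and $\tau_k=k\Delta$. In this example we write $\tau_{K+1}=1$ for the time at which the last dose stops acting. Let the $S_n\in\{-1,1\}$ be independent, with $P(S_n=s)$ proportional to $e^{-\Delta s/4}$, so that $Ee^{\Delta S_n/2}=1$. Let $Z_0$ be an independent standard exponential variable, and put
$$Z_n=Z_0+\tfrac12\Delta(S_n-S_0).$$
A patient alive at $\tau_k$ survives beyond $\tau_{k+1}$ if and only if $Z_{n_{k+1}}>\tau_{k+1}$. If she does not, then $T-\tau_k$ is drawn, using a further independent uniform variable, from the exponential distribution with rate $1+A_kL_k/2$ truncated to $(0,\Delta]$. If she survives beyond time $1$, then $T=Z_{n_{K+1}}$.

All the $Z_n$ of a patient lie in one interval of length $\Delta$. Failure in $(\tau_k,\tau_{k+1}]$ implies $Z_{n_{k+1}}-\Delta<T<Z_{n_k}+\Delta$. Hence $|T^g-T^{g'}|\le3\Delta$ for all regimes $g$ and $g'$.

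The sequence $Z_{n_k}-\tau_k$ is nonincreasing. Given a history up to $\tau_k$, the variable $Z_{n_k}-\tau_k$ is therefore standard exponential and independent of $S_{n_k+1}$. The probability of surviving the next interval is $e^{-\Delta}$ if $A_k=0$. If $A_k=1$ and $L_k=l$, it is
$$E\exp\bigl(-\Delta+\tfrac12\Delta(S_{n_k+1}-l)\bigr)=e^{-\Delta(1+l/2)} .$$
Thus the hazard of $T$ is $1+A_kL_k/2$ on $(\tau_k,\tau_{k+1}]$, and $1$ after time $1$. Assumption 2.1(d) holds, and
$$\gamma_{\bar l_k,\bar a_k}(t)=t+\tfrac12a_kl_k\bigl(\min(t,\tau_{k+1})-\tau_k\bigr).$$
This is the parametric SNFTM in Section 4 of LGVR, with $e^{\psi_1\pm\psi_3}=1\pm\frac12$ and $\psi_2=0$.

The event $\{Z_0>1+\Delta\}$ has probability at least $e^{-3/2}$ and is independent of the coins and the markers. On this event
$$T_0^\gamma-T=\tfrac12\Delta\sum_{n<D}S_n .$$
Since $D\Delta\to\frac12$ in probability and $ES_n=O(\Delta)$, the variable $\sqrt{2\Delta}\sum_{n<D}S_n$ is asymptotically standard normal. For large $K$, both $E|T_0^\gamma-T|$ and $E|T_0^\gamma-T^{\bar0}|$ are therefore at least a constant times $\sqrt\Delta$. This proves that $C_{p,q}(K)\gtrsim K^{1/2}$. It also proves the sharpness of Theorem 3.3, whose hypothesis holds with $\varepsilon=3\Delta$.

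In the remaining examples the event time depends only on the total number of doses. Let $Z_0,\dots,Z_{K+1}$ be continuously distributed variables, defined jointly with the markers. Let $F_n$ and $G_n$ be the conditional distribution functions of $Z_n$ and $Z_{n+1}$ given $\bar S_n$, and put
$$\Gamma_n=F_n^{-1}\circ G_n,\qquad Z^*=\Gamma_0\circ\dots\circ\Gamma_{D-1}(Z_D).$$
The functions $F_n$ need not be strictly increasing. The next lemma shows that Assumption 2.1(d) can be met by a small perturbation.

**Lemma 5.2** (trials that count doses). *Suppose that all $Z_n$ exceed $\tau_K$. Then there are studies, indexed by $\eta\in(0,1)$, in which*
$$\sup_{g,g'}|T^g-T^{g'}|\le\max_nZ_n-\min_nZ_n,$$
*and in which $(T^{\bar0},T_0^\gamma)\to(Z_0,Z^*)$ in probability as $\eta\to0$.*

**Proof.** With probability $\eta$, independently of everything else, call the patient inert. Give an inert patient an independent standard exponential event time, the same under all regimes. Any other patient fails at $Z_n$ if she receives $n$ doses in total.

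Put $F_n^\eta(t)=(1-\eta)F_n(t)+\eta(1-e^{-t})$ for $t\ge0$, and define $G_n^\eta$ in the same way. These functions are continuous and strictly increasing, and they agree on $[0,\tau_K]$. Apart from the coins, a history with $n_k=n$ reveals $\bar S_n$ and survival to $\tau_k$. Hence $s_{\bar l_k,(\bar a_k,\bar0)}$ equals $(1-F_n^\eta)/(1-F_n^\eta(\tau_k))$ if $a_k=0$, and $(1-G_n^\eta)/(1-F_n^\eta(\tau_k))$ if $a_k=1$. So Assumption 2.1(d) holds, and the shift function of a dose is $\Gamma_n^\eta=(F_n^\eta)^{-1}\circ G_n^\eta$. For a patient who is not inert,
$$T_0^\gamma=\Gamma_0^\eta\circ\dots\circ\Gamma_{D-1}^\eta(Z_D).$$

Fix $D=d$ and put $X_n=\Gamma_n\circ\dots\circ\Gamma_{d-1}(Z_d)$. By backward induction, $X_n$ has distribution function $F_n$ given $\bar S_n$. Indeed, if this holds for $n+1$, then $G_n(X_{n+1})$ is uniform given $\bar S_n$. In particular, $G_n(X_{n+1})$ is almost surely a continuity point of $F_n^{-1}$ in $(0,1)$. Since $F_n^\eta\to F_n$ and $G_n^\eta\to G_n$ uniformly, almost surely $\Gamma_n^\eta(x_\eta)\to X_n$ whenever $x_\eta\to X_{n+1}$. Applying this for $n=d-1,\dots,0$ completes the proof. $\Box$

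By Fatou's lemma it follows that
$$C_{p,q}(K)\ge\frac{\|Z^*-Z_0\|_p}{\|\max_nZ_n-\min_nZ_n\|_q}. \tag{9}$$
Adding a constant to all $Z_n$ adds the same constant to $Z^*$. For (9) it is therefore enough that the $Z_n$ are bounded below.

**Example 5.3** (the exponent $1-1/p$). Let $Z_0$ be uniform on $(0,K+2)$, and put
$$S_n=1\{n-1<Z_0\le n\},\qquad Z_n=Z_0+2S_n .$$
The range of the $Z_n$ is at most $2$. Given $\bar S_n=0$, that is $Z_0>n$, the variable $Z_n$ is uniform on $(n,K+2)$. The distribution of $Z_{n+1}$ is obtained from it by moving the mass on $(n,n+1]$ to $(n+2,n+3]$. Hence $\Gamma_n(t)=t-1$ for $t\in(n+1,n+2)$.

On the event $\{D<Z_0<D+1\}$ each of the $D$ maps therefore subtracts $1$, and $Z^*=Z_0-D$. Given $D$, this event has probability $1/(K+2)$. Thus
$$\|Z^*-Z_0\|_p\ge\tfrac12(K+1)(K+2)^{-1/p},$$
and (9) gives $C_{p,q}(K)\gtrsim K^{1-1/p}$.

This example also explains why Theorem 3.1 is stated in terms of the range. Here $\max_{j,k}\|Y_j-Y_k\|_2=O(K^{-1/2})$, while the error has order $K^{1/2}$. If the maximum is taken outside the norm, then the factor $K$ given by (2) cannot be improved.

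**Example 5.4** (the exponent $1/q$). Let $m=\lfloor K/5\rfloor$. Number the unit cells of $(-m-1,m+1)$ outward from the origin:
$$J_{2j-1}=(j-1,j),\qquad J_{2j}=(-j,-j+1),\qquad j=1,\dots,m+1 .$$
Let $Z_0$ be uniform on $(-m-1,m)$. Only patients in the leftmost cell respond to treatment: we put $Z_n=Z_0+2m+1$ if $Z_0\in J_{2m+2}$ and $n$ is odd, and $Z_n=Z_0$ otherwise. Let $S_n=1\{Z_0\in J_n\}$ for $1\le n\le2m$, and $S_n=0$ for all other $n$.

If $S_j=1$ for some $j\le n$, then $\Gamma_n$ is the identity on $J_j$. If $\bar S_n=0$ and $n<2m$, list the cells $J_{n+1},\dots,J_{2m+2}$ from left to right. One of $Z_n$ and $Z_{n+1}$ is uniform on all these cells but the last, and the other on all but the first. Hence $\Gamma_n$ translates each cell in the support of $Z_{n+1}$ onto its neighbour in the list. It moves to the left if $n$ is even and to the right if $n$ is odd.

Suppose that $D\ge2m$ and $Z_0\in J_{n+1}$ with $n<2m$. The maps $\Gamma_{D-1},\dots,\Gamma_{n+1}$ leave $Z_D=Z_0$ fixed. Next $\Gamma_n$ carries it across the origin, into $J_{n+2}$. The maps $\Gamma_{n-1},\dots,\Gamma_0$ then move it back and forth between $J_{n+2}$ and $J_n$. It ends in $J_{n+2}$ if $n$ is even and in $J_n$ if $n$ is odd. In both cases this cell is the mirror image of $J_{n+1}$. Since $P(D\ge2m)\to1$, we conclude that
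$$P\bigl(|Z^*+Z_0|\le1\bigr)\to1 .$$
Thus the order of the patients is asymptotically reversed, although only a fraction $1/(2m+1)$ of them is affected by treatment at all. The numerator in (9) is at least a constant times $m$, and the denominator is $(2m+1)^{1-1/q}$. Hence $C_{p,q}(K)\gtrsim K^{1/q}$.

Together the three examples prove the lower bound in Theorem 3.2.

## 6 The threshold

**Theorem 6.1** (recovery or arbitrary dependence). *Let $\varepsilon_K>0$ and let $K\to\infty$.*

(i) *If $K\varepsilon_K^2\to0$, then $T_0^\gamma-T^{\bar0}\to0$ in mean square, along every sequence of studies and working models with $R\le\varepsilon_K$.*

(ii) *Suppose that $K\varepsilon_K^2\to\infty$, and let $\pi$ be any distribution on $[1,2]^2$ with uniform marginals. Then there are randomized trials with $K+1$ visits and binary covariates in which $|T^g-T^{g'}|\le\varepsilon_K$ for all regimes, and in which $(T^{\bar0},T_0^\gamma)$ converges in distribution to $\pi$.*

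For instance, a treatment may change nobody's event time by more than a second, while $T_0^\gamma$ is almost independent of both $T$ and $T^{\bar0}$. The proof lets the covariates reveal the intended value of $T_0^\gamma$ in small noisy portions, a device familiar from stochastic localization (Eldan (2013)).

**Proof.** Part (i) is immediate from Theorem 3.1. For (ii) we place the visits in $[0,1]$. We construct the $Z_n$ on $[0,1]$, and add $1$ to them before applying Lemma 5.2.

We may assume that $\pi$ has a density bounded below by some $c>0$. Indeed, averaging $\pi$ over the squares of a fine grid and mixing with the uniform distribution approximates it weakly by such distributions, with the same marginals. A diagonal argument then gives the general case.

Let $(Z_0,X)$ have distribution $\pi$, and put $\theta=\min(1/2,c\varepsilon_K/8)$. Let $S_0=1$. Given $(Z_0,X)$, let $S_1,S_2,\dots\in\{-1,1\}$ be independent with mean $\theta X$. Denote the conditional distribution functions of $X$ and $Z_0$ given $\bar S_n$ by $P_n$ and $Q_n$. Both are continuous and strictly increasing on $[0,1]$. The density of $Q_n$ is a mixture of conditional densities of $Z_0$ given $X$, and is therefore at least $c$.

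Observing $S_n$ multiplies the conditional density of $(Z_0,X)$ by
$$\frac{1+\theta S_nx}{1+\theta S_nE(X\mid\bar S_{n-1})},$$
which differs from $1$ by at most $2\theta$. Hence $|P_n-P_{n-1}|\le2\theta$ and $|Q_n-Q_{n-1}|\le2\theta$. Put $\phi_n=Q_n^{-1}\circ P_n$ and $\phi_{-1}=\phi_0$, which is the identity. For $n\ge1$,
$$c\,|\phi_n-\phi_{n-1}|\le|Q_n\circ\phi_n-Q_n\circ\phi_{n-1}|\le|P_n-P_{n-1}|+|Q_{n-1}-Q_n|\circ\phi_{n-1}\le4\theta .$$

Define $Z_n=\phi_{n-1}\circ\phi_n^{-1}(Z_0)$. Then $|Z_n-Z_0|\le4\theta/c$, so the range of the $Z_n$ is at most $\varepsilon_K$. Given $\bar S_n$, the variable $\phi_n^{-1}(Z_0)$ is distributed as $X$, so $Z_n$ is distributed as $\phi_{n-1}(X)$. Using this for $n+1$ and averaging over $S_{n+1}$, we see that $Z_{n+1}$ is distributed as $\phi_n(X)$ given $\bar S_n$. Hence $\Gamma_n=\phi_{n-1}\circ\phi_n^{-1}$, and the composition telescopes to
$$Z^*=\phi_D^{-1}(Z_0).$$

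Given $D=n\ge1$ and $\bar S_n$, the variables $Z^*$ and $X$ have the same distribution. They are therefore at the same mean square distance from $(S_1+\dots+S_n)/(n\theta)$. This is an unbiased estimator of $X$ with variance at most $1/(n\theta^2)$, so that
$$E\bigl((Z^*-X)^2\mid D=n\bigr)\le\frac4{n\theta^2}.$$
Since $D\theta^2\to\infty$ in probability, $(Z_0,Z^*)$ converges in distribution to $\pi$. Lemma 5.2, with $\eta=\eta_K$ small enough, completes the proof. $\Box$

## 7 Summary and extensions

The individual interpretation of $T_0^\gamma$ survives violations of rank preservation whose root mean square range is small compared with $K^{-1/2}$. In general it does not survive larger ones. None of this affects the validity of G-estimation, which rests only on mimicking in distribution. It does affect the use of $T-T_0^\gamma$ as the time gained by a given patient. In Example 5.1 this quantity is of larger order than the largest effect that any regime has on anyone, although the SNFTM is correctly specified.

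Theorem 3.1 can also be read in the other direction:
$$\|R\|_2\ge\frac{\|T_0^\gamma-T_0^\beta\|_2}{1+\sqrt{6eK}} .$$
The right side depends only on the distribution of the data. It bounds from below the individual-level misfit of any proposed rank preserving model.

We have determined the orders of growth but not the best constants. The results concern the true shift functions, and the errors due to estimating them or to censoring are not treated.

## Appendix A Other moments

In this appendix we prove the upper bound in Theorem 3.2. It suffices to show that
$$C_{p,p}(K)\lesssim K^{\max(1/p,\,1-1/p)},\qquad1\le p\le\infty. \tag{10}$$
Indeed $C_{p,q}(K)\le C_{s,s}(K)$ for every $s\in[p,q]$, and we may take the $s$ that is closest to $2$. For $p=1$ and $p=\infty$, (10) is (2). For $p=2$ it is Theorem 3.1.

*The case $1<p<2$.* For $a<b$ let $h_{a,b}(x)=\min(\max(x,a),b)$. By translation invariance and scaling,
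$$\iint_{a<b}\bigl(h_{a,b}(x)-h_{a,b}(y)\bigr)^2(b-a)^{p-4}\,da\,db=\kappa_p|x-y|^p .$$
The constant $\kappa_p$ is positive. It is finite because, for $|x-y|=1$ and $b-a=t$, the integral of the squared difference over $a$ is at most $\min(1,t)^2(1+t)$. We square the last inequality of Theorem 3.1 for $h=h_{a,b}$ and integrate against $(b-a)^{p-4}$. This gives
$$E|T_0^\gamma-T^{\bar0}|^p\le\bigl(2+\sqrt{6eK}\bigr)^2ER^p,$$
which implies (10).

*The case $2<p<\infty$.* We use the notation of Section 4, with $h$ the identity and $\delta=1/K$. The letter $c$ denotes constants that depend only on $p$. Put $\rho_k=r_{k+1}+d_k=(1+\delta)r_k$. Then
$$d_k^p\le d_k\rho_k^{p-1}\le\rho_k^p-r_{k+1}^p .$$
By (5) and Hölder's inequality,
$$E(\zeta_k^*)^p\le(1+c\delta)E\zeta_k^p+c\,\delta^{1-p}Ed_k^p .$$
Considering the cases $W_k\le\rho_k/\delta$ and $W_k>\rho_k/\delta$ separately, we find
$$\frac{r_{k+1}d_k}{\delta}\Bigl(W_k+\frac{d_k}{\delta}\Bigr)^{p-2}\le2^{p-2}\bigl(\delta^{1-p}d_k\rho_k^{p-1}+\delta W_k^p\bigr).$$
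The variable $W_k$ has the same distribution as $(\Phi_k(U_k)-f_{k+1}(U_k))_+$. Because $\Phi_k(U_k)\le\xi_k$, the latter is at most $\zeta_k^*+f_{k+1}(V_k)-f_{k+1}(U_k)$. Hence $\|W_k\|_p\le\|\zeta_k^*\|_p+\|r_{k+1}\|_p$.

Substituting these estimates in (6) gives
$$E\zeta_{k+1}^p\le(1+c\delta)E\zeta_k^p+c\,\delta^{1-p}E(\rho_k^p-r_{k+1}^p)+c\,\delta\,Er_{k+1}^p .$$
By (4) we have $r_k\le(1+\delta)^kr_0\le e\,r_0$, and therefore
$$\sum_{k<K}(\rho_k^p-r_{k+1}^p)\le r_0^p+\bigl((1+\delta)^p-1\bigr)\sum_{k<K}r_k^p\le c\,r_0^p .$$
Since $\zeta_0=0$ and $r_0=R$, iteration yields $E\zeta_K^p\le cK^{p-1}ER^p$. This bounds the first term on the right of (8). The second is bounded in the same way by reflection, and the third has norm at most $\|R\|_p$. Adding $\|T_0^\beta-T^{\bar0}\|_p\le\|R\|_p$ proves (10). $\Box$
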